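\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Stretched random walks:\\ from one length to all lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ i.i.d.\ nonnegative unbounded summands conditioned on their mean
exceeding a high level $a$, with no assumption of density, convexity or moments.
Let $c(a)=o(a)$ be a self-neglecting function. If for one fixed length $m\geq2$
the variable $(X_1-a)/c(a)$ has a non-degenerate limit law as $a\to\infty$, then
for $n\to\infty$ and every sequence $a_n\to\infty$ the normalized summands are
asymptotically independent and Gaussian, and the walk fluctuates around a
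straight line as a Brownian bridge. The same conclusion follows if, as
$n\to\infty$, a non-degenerate limit law is known only along all sufficiently
fast sequences of levels. The proof rests on a finite-size criterion:
localization within $c(a)$ with error probability below $10^{-4}$, at one length
$m\geq2$ and all high levels, yields an exponential bound at every length. This
is a light-tailed counterpart of Chistyakov's theorem on subexponential laws. In
contrast with that case, the classes of laws with Gaussian fluctuations at length
$m$ increase strictly with $m$.
\end{abstract}

\section{Introduction}

\subsection{Context and scope}

Let $X,X_1,X_2,\dots$ be independent nonnegative random variables with a common
distribution $P_X$ of unbounded support, and put $S_1^n:=X_1+\dots+X_n$. Suppose
that the walk is stretched, meaning that the event
\[
C:=\left(S_1^n/n>a_n\right)
\]
occurs for some levels $a_n\to\infty$. How are the summands placed around $a_n$,
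and what must be known about $P_X$ and $a_n$ in order to tell?

Broniatowski and Cao \cite{BC12} considered the event
\[
I:=\bigcap_{i=1}^n\left(|X_i-a_n|<\epsilon_n\right)
\]
and asked which distributions, levels and tolerances give $P(I\mid C)\to1$.
Following Frisch and Sornette \cite{FS}, this is called democratic localization.
They proved it for densities $\exp(-g-q)$ with $g$ convex and superlinear and
$q=O(\log g)$, under lower bounds on $a_n$ and $\epsilon_n$.

The conditional law of a few summands is described, for a fixed level, by the
Gibbs conditioning principle \cite{Cs,DF}; see \cite{CF} for a recent version for
log-concave summands with different laws, and \cite{Li} for Brownian bridge
limits of pinned walks. For $a_n\to\infty$, approximations in total variation are
given in \cite{BC13,BBC}, for regular densities and under growth restrictions on
$a_n$. For log-concave and similar densities one can also use the uniform
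saddlepoint approximations of \cite[Ch.~6]{Je}. A fixed number of summands at a
level tending to infinity is studied in \cite{Ro,BKR93,BF,FS,Le}. These results
on high levels start from an analytic description of the tail and compute from it.

For heavy tails there is a structural result of a different kind. Chistyakov
\cite{Ch} proved that if a large sum of two summands is due to one big jump, then
so is a large sum of $n$ summands, for each $n$. Conversely, the property for one
$n\geq2$ implies it for $n=2$; see \cite[Appendix A3]{EKM}. Subexponential laws
are therefore defined by the behaviour of two summands, whatever the form of the
tail.

We prove a counterpart for democratic localization, which is moreover uniform in
the length. Distances to the level $a$ are measured in a unit $c(a)=o(a)$ which
is assumed to be self-neglecting (see Section 2). The distribution $P_X$ may be
discrete or singular. The results are the following.

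\begin{itemize}
\item If at one length $m\geq2$, and at all high levels, a summand lies within
$c(a)$ of $a$ with error probability below $10^{-4}$, then $P(I\mid C)\to1$ for
every $a_n\to\infty$, with $\epsilon_n$ an absolute multiple of $c(a_n)\log n$.
The factor $\log n$ cannot be improved in this generality.

\item The same hypothesis forces $-\log P(X>a)$ to be a convex function of $a$,
up to an error $O(c(a))$ in the argument. Some form of the convexity assumed in
the earlier work is thus necessary.

\item If at one length $m\geq2$ the variable $(X_1-a)/c(a)$ has a non-degenerate
limit law, then for every $a_n\to\infty$ the walk is asymptotically a straight
line plus a Brownian bridge. This also follows from a non-degenerate limit law
along all sufficiently fast sequences $a_n$. A lower bound on the growth of $a_n$
can therefore always be removed from such a limit theorem.

\item The implication between lengths goes one way only. For every $m\geq2$ some
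law has Gaussian fluctuations at length $m+1$ and not at length $m$.
\end{itemize}

No local limit theorem is used. The proofs combine exchangeability with the fact
that a block of summands, given the others, is again a stretched walk. Resampling
a block under a conserved sum is the idea of Kac's model \cite{Ka}, and criteria
checked on one finite volume are familiar from Gibbs fields \cite{DS}.

Section 2 fixes the notation. Section 3 treats localization and Section 4 treats
fluctuations, each with examples. Section 5 applies the results to the steep
segments of a conditioned path. The proofs of the theorems are in the Appendix.

\section{Notation and hypotheses}

Throughout, $X\geq0$ and $P(X>x)>0$ for all $x$. A bar denotes an average, as in
$\bar X_n:=S_1^n/n$, and $\Rightarrow$ denotes convergence in law. For real $a$
let
\[
P_{n,a}:=P\left(\,\cdot\mid S_1^n>na\right).
\]

A \emph{width} is a positive measurable function $c$ with $c(a)=o(a)$ which is
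\emph{self-neglecting}:
\[
\frac{c(a+uc(a))}{c(a)}\to1\quad\text{as }a\to\infty,
\text{ locally uniformly in }u\in\mathbb{R}.
\]
Regularly varying functions which are $o(a)$ are widths, and so are positive
functions whose derivative tends to $0$. Conversely, every width is
asymptotically equivalent to a $C^1$ function whose derivative tends to $0$
\cite[Section 2.11]{BGT}. Under $P_{n,a}$ we write
\[
\xi_i:=\frac{X_i-a}{c(a)}.
\]

Let $\Lambda(t):=\log Ee^{tX}\in[0,\infty]$ for $t\geq0$, and
$\Lambda^*(a):=\sup_{t\geq0}(ta-\Lambda(t))$. When some $t=t(a)$ gives the tilted
law $e^{tx-\Lambda(t)}P_X(dx)$ the mean $a$, this law is denoted $\Pi^a$ and its
variance $\sigma^2(a)$. Its existence is not assumed.

\section{Very large deviations for distributions which localize at one length}

\begin{theorem}\label{thm:loc}
There are an absolute constant $\kappa>0$ and constants $K_m$, depending only on
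$m$, with the following property. Let $c$ be a width and assume that for one
integer $m\geq2$
\begin{equation}\label{crit}
\limsup_{a\to\infty}P_{m,a}\left(|X_1-a|>c(a)\right)<10^{-4}.
\end{equation}
Then there is $a_0$ such that for all $a\geq a_0$, $n\geq1$ and $x>0$,
\begin{equation}\label{exp}
P_{n,a}\Big(|X_1-a|+(S_1^n-na)>x\,c(a)\Big)\leq K_m\,e^{-\kappa\min(x,n)}.
\end{equation}
\end{theorem}

The exponential distribution shows that $m=1$ cannot be allowed. The assumption
that $c$ is self-neglecting cannot be dropped either; see Step 2 of
Section~\ref{sec:hier}.

\begin{corollary}\label{cor}
\emph{(i)} Under the hypotheses of Theorem \ref{thm:loc}, $P(I\mid C)\to1$ for
every sequence $a_n\to\infty$, with $\epsilon_n=3\kappa^{-1}c(a_n)\log n$.

\emph{(ii)} Let $c$ be a width and let $A_n\to\infty$. If $\xi_1$ is tight under
$P_{n,a_n}$ for every sequence $a_n\geq A_n$, then \eqref{crit} holds for some
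$m\geq2$ and some multiple of $c$. Hence $\xi_1$ is tight for every sequence
$a_n\to\infty$.

\emph{(iii)} If $X_1/a\to1$ in $P_{m,a}$-probability as $a\to\infty$, for one
$m\geq2$, then $X_1/a_n\to1$ in $P_{n,a_n}$-probability for every $a_n\to\infty$.
\end{corollary}

\begin{proof}
Part (i) is a union bound. In (ii), if \eqref{crit} failed at each length $n$ for
the width $nc$, we could choose $a_n\geq A_n$ with
$P_{n,a_n}(|\xi_1|>n)\geq10^{-5}$, contradicting tightness. In (iii),
\eqref{crit} holds with some locally bounded function which is $o(a)$ in place of
$c$. Such a function lies below a concave increasing function which is $o(a)$,
and the latter is a width.
\end{proof}

The criterion says nothing explicit about the tail, yet it constrains its shape.

\begin{theorem}\label{thm:tail}
Under the hypotheses of Theorem \ref{thm:loc}, $\Pi^a$ exists for all large $a$
and
\begin{equation}\label{tilt}
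\Pi^a\{y:|y-a|>x\,c(a)\}\leq K_me^{-\kappa x}\qquad(x>0).
\end{equation}
Moreover $t(a)c(a)\to\infty$, and for some constant $K$ and all large $a$
\begin{equation}\label{convex}
\Lambda^*(a)\leq-\log P(X>a)\leq\Lambda^*\left(a+Kc(a)\right).
\end{equation}
\end{theorem}

\begin{example}\textbf{Weibull-like tails.}
Assume only that $-\log P(X>x)=x^\beta+O(\log x)$ with $\beta>1$. Then
$P(S_1^2>2a)\geq\exp(-2a^\beta-O(\log a))$. For $0<c<a$, the event
$(S_1^2>2a,\ |X_1-a|>c)$ is covered by polynomially many quadrants
\[
\left(X_1>a+d,\ X_2>a-d-a^{-\beta}\right),\qquad c\leq d\leq a,
\]
and their mirror images. Each has probability at most
$\exp(-(a+d)^\beta-(a-d)^\beta+O(\log a))$, and
$(a+d)^\beta+(a-d)^\beta-2a^\beta$ is at least a positive multiple of
$a^{\beta-2}d^2$. So \eqref{crit} holds with $m=2$ and $c(a)$ a large multiple of
$a^{1-\beta/2}\sqrt{\log a}$. Hence, for some $K$, $P(I\mid C)\to1$ for every
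$a_n\to\infty$ with
\[
\epsilon_n=K\,a_n^{1-\beta/2}\sqrt{\log a_n}\,\log n .
\]
For the densities of this class treated in \cite{BC12}, the conditions there are
that $a_n$ grows at least like a power of $n$ and that
$\epsilon_n\gg a_n^{1-\beta/2}\sqrt{\log a_n}\,\sqrt n$.
\end{example}

\section{Very large deviations for distributions with limiting fluctuations}

The next theorem is the main result.

\begin{theorem}\label{thm:main}
Let $c$ be a width. Consider the following statements.
\begin{itemize}
\item[\emph{(A)}] For one integer $m\geq2$ and some non-constant $Y$,
$\xi_1\Rightarrow Y$ under $P_{m,a}$ as $a\to\infty$.
\item[\emph{(B)}] For some sequence $A_n\to\infty$ and some non-constant $Y$,
$\xi_1\Rightarrow Y$ under $P_{n,a_n}$ for every sequence $a_n\geq A_n$.
\item[\emph{(C)}] There is $s>0$ such that, under $P_{n,a_n}$ and for every
sequence $a_n\to\infty$, the vector $(\xi_1,\dots,\xi_k)$ converges in law to
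$N(0,s^2)^{\otimes k}$ for each $k$, and
\[
\left(\frac{S_1^{\lfloor nu\rfloor}-\lfloor nu\rfloor a_n}
{s\,c(a_n)\sqrt n}\right)_{0\leq u\leq1}
\]
converges in law in $D[0,1]$ to a standard Brownian bridge.
\end{itemize}
Then \emph{(A)} implies \emph{(C)}, and \emph{(B)} is equivalent to \emph{(C)}.
When \emph{(C)} holds, $\sigma(a)\sim s\,c(a)$, the standardized law $\Pi^a$
converges to $N(0,1)$, and $-\log P(X>a)\sim\Lambda^*(a)$.
\end{theorem}

The last relation is the hypothesis under which Broniatowski and Mason \cite{BM}
prove their extended large deviation principle. Here it is a consequence.

We now compare the lengths with one another. Let $G_1,G_2,\dots$ be independent
standard normal variables. For $n\geq2$, let $\G_n$ be the class of laws $P_X$
such that, for some width,
\[
(\xi_1,\dots,\xi_n)\Rightarrow(G_1-\bar G_n,\dots,G_n-\bar G_n)
\quad\text{under }P_{n,a}\text{ as }a\to\infty.
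\]
Let $\G_\infty$ be the class of laws which satisfy (C) for some width. Let
$\mathcal N$ be the class of laws for which $\Pi^a$ exists for large $a$ and,
once standardized, converges to $N(0,1)$. Such limits of tilted laws are studied
in \cite{BKR93,BKR99}.

\begin{theorem}\label{thm:hier}
The following inclusions hold, and all are strict:
\[
\G_2\subsetneq\G_3\subsetneq\G_4\subsetneq\cdots,\qquad
\bigcup_{n\geq2}\G_n\subsetneq\G_\infty\subsetneq\mathcal N .
\]
\end{theorem}

In particular, asymptotic normality of the tilted laws is necessary for (C) but
is not sufficient.

\begin{example}\label{ex:lc}\textbf{Log-concave densities.}
Let $X$ have a density proportional to $e^{-g}$, where $g$ is convex and $C^2$ on
$(0,\infty)$ and $c:=(g'')^{-1/2}$ is a width. Then $P_X\in\G_2$, by a classical
computation \cite{Ro,BKR93}. Given $S_1^2=2b$, the variable $(X_1-b)/c(b)$ has a
log-concave density proportional to
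\[
\exp\{2g(b)-g(b+zc(b))-g(b-zc(b))\}\longrightarrow e^{-z^2}.
\]
The density of $S_1^2$ is log-concave, and at $2b$ it is equivalent to a multiple
of $c(b)e^{-2g(b)}$. Since $cg'\to\infty$, the overshoot $S_1^2-2a$ is $o(c(a))$
in $P_{2,a}$-probability.
\end{example}

\begin{example}\textbf{Laws without a density.}
Let $g(x)=x^\beta$ with $1<\beta<2$, and let $P_X(dx)$ be proportional to
$e^{-g(x)}\nu(dx)$ on $[0,\infty)$. Here $\nu$ is any nonzero locally finite
measure of period $1$, for instance a periodic Cantor measure. Given $S_1^2=2b$
and the fractional part of $X_1$, the variable $X_1$ ranges over a coset of
$\mathbb Z$ in $[0,2b]$ with weights $e^{-g(x)-g(2b-x)}$. As
$c=(g'')^{-1/2}\to\infty$, Example \ref{ex:lc} gives the same normal limit.
Lowering the larger summand by $1$ gives
\[
P(S_1^2>x+1)\leq2e^{-g'((x-1)/2)}P(S_1^2>x),
\]
so the overshoot is negligible. Thus $P_X\in\G_2$, and (C) holds.
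\end{example}

\begin{example}\textbf{The factor $\log n$ is needed.}
Take $g(x)=x-\sqrt x$ in Example \ref{ex:lc} and fix $a>EX$. Then
$\Pi^a(x,\infty)\geq\delta e^{-x}$ for some $\delta>0$. Hence the event
$(\max_iX_i\leq\frac14\log n)$ has probability at most $\exp(-\delta n^{3/4})$
under $(\Pi^a)^{\otimes n}$. By the central limit theorem, the density of
$P_{n,a}$ with respect to $(\Pi^a)^{\otimes n}$ is at most $\exp O(\sqrt n)$. So
the $P_{n,a}$-probability of this event tends to $0$. For any
$\lambda_n=o(\log n)$, a diagonal choice now gives $a_n\to\infty$ such that
$P(I\mid C)\to0$ with $\epsilon_n=\lambda_nc(a_n)$.
\end{example}

\section{Application}

It is argued in \cite[Section 5]{BC12} that a walk conditioned on a large
deviation of its end value contains short, steep and nearly straight segments.
The slope of such a segment is random and may grow slowly. Theorem \ref{thm:main}
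has no growth condition, so it gives the shape of the segment to second order.

Let $k=k_n\to\infty$ with $k=o(\log n)$. Cut the walk into $\lfloor n/k\rfloor$
consecutive blocks of length $k$, leaving out the remainder. Let
$X_1^*,\dots,X_k^*$ be the first block whose mean is largest, and let $\alpha$ be
that mean.

\begin{proposition}
Assume \emph{(A)} or \emph{(B)} for a width $c$, and let $s$ be as in \emph{(C)}.
Let $a_n$ be any real sequence, possibly constant. Under $P_{n,a_n}$,
$\alpha\to\infty$ in probability, and
\[
\Bigg(\frac1{s\,c(\alpha)\sqrt k}\sum_{i\leq ku}(X_i^*-\alpha)\Bigg)_{0\leq u\leq1}
\]
converges in law to a standard Brownian bridge.
\end{proposition}

\begin{proof}
For fixed $R$ we have $\lfloor n/k\rfloor P(X>R)^k\to\infty$. Under $P$, at least
two blocks therefore have mean above $R$ with probability tending to $1$. This
event and $C$ are both increasing, so by the Harris inequality the same holds
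under $P_{n,a_n}$.

Now fix the summands outside block $j$. The event that $C$ holds and block $j$ is
selected says that the mean of this block is $>b$, or $\geq b$, for some $b$ at
least as large as all the other block means. So, given its index and the other
summands, the selected block has law $P_{k,b}$, or the limit in total variation
of $P_{k,b'}$ as $b'\uparrow b$. By the first paragraph, $b\to\infty$ in
probability. Statement (C) holds for every sequence of levels, hence uniformly as
$k,b\to\infty$. Finally $k(\alpha-b)/c(b)$ is tight by \eqref{exp}, so $b$ may be
replaced by $\alpha$.
\end{proof}

\section{Appendix}

We write $b^+:=\max(b,0)$. Two elementary properties of $P_{n,a}$ are used
repeatedly.

\emph{Resampling.} Given $(X_i)_{i>k}$, the vector $(X_1,\dots,X_k)$ has law
$P_{k,b_k}$, where
\begin{equation}\label{level}
b_k:=\frac1k\Big(na-\sum_{i>k}X_i\Big),\qquad\text{so that}\qquad
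k(\bar X_k-b_k)=S_1^n-na .
\end{equation}

\emph{Exchange.} Let an event $F$ be invariant under permutations of a set $D$ of
indices. Suppose that on $F$ at least $n/4$ of the variables $X_i$, $i\in D$, lie
in a set $J$. Averaging over $D$ gives
\begin{equation}\label{exch}
P_{n,a}(F)\leq4P_{n,a}(F,\ X_i\in J)\qquad(i\in D).
\end{equation}

\subsection{Proof of Theorem \ref{thm:loc}}

Steps 1 and 2 concern a block of length $m$. Step 3 shows that in a long walk, a
cluster containing half of the summands must lie near their mean. Step 4 deduces
localization at all large lengths with a fixed error probability, and Step 5
improves this to \eqref{exp}.

Put $\eta:=10^{-4}$. The constant $\theta\in(0,1/10]$ is absolute and is fixed in
Step 4.

\medskip
\textbf{Step 1:} We construct a positive $\theta$-Lipschitz function $w$ on
$[0,\infty)$ with $w(a)\sim2c(a)$ and
\begin{equation}\label{H}
P_{m,b}\left(|X_1-b^+|>w(b^+)\right)\leq\eta\qquad\text{for all real }b.
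\end{equation}
Take $\tilde c\sim c$ with $\tilde c\,'\to0$. Choose $x_0>0$ such that for
$b\geq x_0$ we have $2\tilde c(b)\geq c(b)$, $|\tilde c\,'(b)|\leq\theta/4$ and
$P_{m,b}(|X_1-b|>c(b))\leq\eta$. For $b\leq x_0$ we have
$P_{m,b}\leq P/P(S_1^m>mx_0)$. So there is $M\geq x_0$ with
$P_{m,b}(X_1>M)\leq\eta$ for all such $b$. The function
\[
w(x):=2\tilde c(\max(x,x_0))+\left(M-\tfrac\theta2(x-x_0)^+\right)^+
\]
has the required properties.

\medskip
\textbf{Step 2:} We prove two bounds, valid for all real $b$. The first is
\begin{equation}\label{over}
P_{m,b}\left(\bar X_m>b^++3w(b^+)\right)\leq2\eta .
\end{equation}
Put $b':=b^++3w(b^+)$. Then $b'-w(b')>b^++w(b^+)$. Conditioning $P_{m,b}$ on
$\bar X_m>b'$ gives $P_{m,b'}$, so by \eqref{H} at $b'$ and at $b$,
\[
(1-\eta)P_{m,b}(\bar X_m>b')\leq P_{m,b}\left(X_1>b^++w(b^+)\right)\leq\eta .
\]
This proves \eqref{over}.

For $v\geq0$ let $J_v:=[v-5w(v),v+5w(v)]$. The second bound is, for
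$r\geq40w(v)$,
\begin{equation}\label{block}
P_{m,b}\left(|\bar X_m-v|>r,\ X_m\in J_v\right)
\leq2\eta\,P_{m,b}\left(|\bar X_m-v|>r/2\right).
\end{equation}
Note first that if $\ell\geq0$ and $d:=|\ell-v|\geq r$, then
$w(\ell)\leq w(v)+d/10\leq d/8$. Every point of $J_v$ is then farther than
$w(\ell)$ from $\ell$.

Conditioning on $\bar X_m>v+r$ gives $P_{m,\ell}$ with $\ell=\max(b,v+r)$. By
\eqref{H}, this part of the left side of \eqref{block} is at most
$\eta P_{m,b}(\bar X_m>v+r)$.

The event $\bar X_m<v-r$ is null unless $\ell:=b^+<v-r$. In that case its
contribution is at most $\eta$, by \eqref{H}. Also
$\ell+3w(\ell)\leq v-5d/8<v-r/2$, so $P_{m,b}(\bar X_m<v-r/2)\geq1/2$ by
\eqref{over}. Adding the two parts proves \eqref{block}.

\medskip
\textbf{Step 3:} From now on write $Q:=P_{n,a}$, with $a$ any real number. Let
$N_v:=\#\{i\leq n:X_i\in J_v\}$, $q_v:=Q(N_v\geq n/4)$ and
$j_n:=\lfloor n/(4m)\rfloor-1$. We show that for $n$ large in terms of $m$ only,
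and for all $v\geq0$ and $\lambda>0$,
\begin{equation}\label{cluster}
Q\left(|\bar X_n-v|>\lambda w(v),\ N_v\geq n/2\right)
\leq\left(\frac{200}\lambda+8n\,18^{-j_n}\right)q_v .
\end{equation}
Put $h:=5w(v)$, $T_k:=\sum_{i\leq k}(X_i-v)$ and
\[
p(R,z):=Q\left(|T_{m-1}|>R,\ N_v\geq z\right).
\]
For $R\geq h$ and $z\geq n/4+m$, inequality \eqref{exch} gives
\begin{equation}\label{single}
Q(|X_m-v|>3R,\ N_v\geq z)\leq4Q(|X_m-X_{m-1}|>2R,\ N_v\geq z)\leq8p(R,z).
\end{equation}
The last inequality holds because $X_m-X_{m-1}$ is the difference of two sums of
$m-1$ distinct terms $X_i-v$. This is where $m\geq2$ is used.

Let $N_v'$ count the indices $i>m$ with $X_i\in J_v$. Let $R\geq mh$ and
$z\geq n/4+2m$. We apply \eqref{exch}, then resampling together with
\eqref{block} for $r=8R/m$, then \eqref{single}:
\begin{align*}
p(9R,z)&\leq4Q\left(|T_m|>8R,\ X_m\in J_v,\ N_v'\geq z-m\right)\\
&\leq8\eta\,Q\left(|T_m|>4R,\ N_v\geq z-m\right)\\
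&\leq72\eta\,p(R,z-m).
\end{align*}
Since $72\eta<1/18$, iteration yields
\begin{equation}\label{iter}
p(9^jmh,n/2)\leq18^{-j}q_v\qquad(0\leq j\leq j_n).
\end{equation}

Let $B:=(\max_i|X_i-v|\leq3\cdot9^{j_n}mh)$. By \eqref{single} and \eqref{iter},
\[
Q(B^c,\ N_v\geq n/2)\leq8n\,18^{-j_n}q_v .
\]
On $B$ we have $|T_{m-1}|\leq3m\cdot9^{j_n}mh$. So for large $n$, \eqref{iter}
gives
\[
E_Q\left[|T_{m-1}|;\ B,\ N_v\geq n/2\right]
\leq mh\,q_v\Big(1+\sum_{j\geq0}9^{j+1}18^{-j}+3m2^{-j_n}\Big)\leq20mh\,q_v .
\]
Now $\bar X_n-v$ is the conditional expectation of $T_{m-1}/(m-1)$ given the
order statistics. Hence
$E_Q[|\bar X_n-v|;\ B,\ N_v\geq n/2]\leq200w(v)q_v$, and Markov's inequality
gives \eqref{cluster}.

\medskip
\textbf{Step 4:} We find an absolute constant $L$ and an integer $n_0=n_0(m)$
such that $W:=Lw$ is $\frac12$-Lipschitz and
\begin{equation}\label{Hn}
P_{n,a}\left(|X_1-a^+|>W(a^+)\right)\leq10^{-3}
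\qquad\text{for all }n\geq n_0\text{ and all real }a.
\end{equation}

Consider the net $v_0=0$, $v_{k+1}=v_k+w(v_k)$, which tends to infinity. If
$x\geq0$ lies in $J_v$, then $\frac23w(x)\leq w(v)\leq2w(x)$. The net points with
this property lie within $10w(x)$ of $x$ and are at least $\frac23w(x)$ apart, so
there are at most $31$ of them. Summing over the net gives $\sum_vN_v\leq31n$,
and therefore
\begin{equation}\label{sumq}
\sum_vq_v\leq124 .
\end{equation}

Let $V$ be the largest net point not exceeding $X_1$, and let $\ell:=b_m^+$. If
$|X_1-\ell|\leq w(\ell)$, then $|\ell-V|\leq w(\ell)+w(V)$, whence
$w(\ell)\leq2w(V)$. If also $|X_2-\ell|\leq w(\ell)$, then $X_2\in J_V$. By
resampling and \eqref{H}, $Q(X_2\notin J_V)\leq2\eta$. Exchangeability and
Markov's inequality give $Q(N_V<n/2)\leq4\eta$.

Take $\lambda:=124\cdot200/\eta$. Take $n_0$ so that, for $n\geq n_0$, Step 3
applies and $124\cdot8n\,18^{-j_n}\leq\eta$. By \eqref{cluster} and \eqref{sumq},
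$Q(|\bar X_n-V|>\lambda w(V))\leq6\eta$. Together with \eqref{H} and
\eqref{over}, this shows that with probability at least $1-9\eta$
\[
|\bar X_n-V|\leq\lambda w(V),\qquad|X_1-\ell|\leq2w(V),\qquad
\bar X_m-\ell\leq6w(V).
\]

Assume these three inequalities, and recall that $0\leq a^+\leq\bar X_n$. If
$b_m\geq0$, then \eqref{level} gives $\bar X_n-a^+\leq6w(V)$. If $b_m<0$, then
$V\leq X_1\leq2w(V)$ and $a^+\leq(\lambda+2)w(V)$. In both cases
$|V-a^+|\leq(\lambda+6)w(V)$.

Now fix $L:=2(\lambda+7)$ and $\theta:=1/(2L)$. The Lipschitz property gives
$w(V)\leq2w(a^+)$. Hence $|X_1-a^+|\leq(\lambda+7)w(V)\leq Lw(a^+)$, which proves
\eqref{Hn}.

\medskip
\textbf{Step 5:} We prove \eqref{exp}. By enlarging $K_m$ we may assume
$n\geq2n_0$. Let $a$ be so large that $h:=W(a)$ satisfies $h\leq3Lc(a)$ and
$h<a/4$. Put $J:=[a-h,a+h]$, and let $N$ be the number of summands in $J$.

The functions $x\mapsto x\pm W(x)$ are increasing. If $X_i>a+h$ for all $i>k$,
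then $b_k\leq a$. For $k\geq n_0$, the conditional probability of $X_k>a+h$ is
then at most $10^{-3}$, by \eqref{Hn}. So the last $l:=\lfloor n/8\rfloor$
summands all exceed $a+h$ with probability at most $10^{-3l}$. On the other hand,
if at least $n/4$ summands exceed $a+h$, then given the order statistics the last
$l$ do so with probability at least $8^{-l}$. The same argument applies below
$a-h$. Therefore
\begin{equation}\label{half}
Q(N<n/2)\leq2\cdot125^{-\lfloor n/8\rfloor}.
\end{equation}

Fix an integer $j$ with $1\leq j\leq n/4$. For $0\leq k\leq j$ put
$Z_k:=\sum_{i>k}(a-X_i)$ and
\[
F_k:=\Big(|Z_k|>(5j-k)h,\quad\#\{i>k:X_i\in J\}\geq n/2-k\Big).
\]
By \eqref{exch}, for $1\leq k\leq j$,
\[
Q(F_{k-1})\leq4Q(F_{k-1},\ X_k\in J)\leq4Q(F_k,\ X_k\in J).
\]
The event $F_k$ depends only on $(X_i)_{i>k}$. On it, $|b_k-a|=|Z_k|/k>4h$, so
$d:=|b_k^+-a|>4h$ and $W(b_k^+)\leq h+d/2<d-h$. Thus every point of $J$ is
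farther than $W(b_k^+)$ from $b_k^+$. By \eqref{Hn},
$Q(F_{k-1})\leq Q(F_k)/250$ when $k\geq n_0$. For smaller $k$ we still have
$Q(F_{k-1})\leq4Q(F_k)$. It follows that
\[
Q(F_0)+Q(F_1)\leq K_m'\,250^{-j},
\]
with $K_m'$ depending only on $m$.

If $N\geq n/2$ and neither $F_0$ nor $F_1$ occurs, then $|Z_0|$ and $|Z_1|$ are
at most $5jh$. Since $S_1^n-na=-Z_0$ and $X_1-a=Z_1-Z_0$, we then have
\[
|X_1-a|+(S_1^n-na)\leq15jh\leq45Lj\,c(a).
\]
Choose $j:=\lfloor\min(x/(45L),n/4)\rfloor$ and use \eqref{half}. This gives
\eqref{exp}, the case $j=0$ being covered by enlarging $K_m$. \qed

\subsection{Proof of Theorem \ref{thm:tail}}

Let $B_n:=(\max_{i\leq n}|\xi_i|\leq n)$. By \eqref{exp}, uniformly in
$a\geq a_0$,
\begin{equation}\label{UI}
P_{n,a}(B_n)\to1,\qquad P_{n,a}(|\xi_1|>x,\ B_n)\leq K_me^{-\kappa x}
\quad\text{for all }n\text{ and }x .
\end{equation}

\textbf{Step 1:} We identify the limit of the law $Q_n$ of $X_1$ under $P_{n,a}$,
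for fixed large $a$, by Csisz\'ar's entropy argument \cite{Cs}. The function
$ta-\Lambda(t)$ is upper semicontinuous on $[0,\infty)$, and it tends to
$-\infty$ because $X$ is unbounded. So it attains its maximum $\Lambda^*(a)$ at
some $t\geq0$. Let $\pi$ be the law tilted by this $t$, and let $D$ denote
relative entropy.

The function $\Lambda^*$ is finite and convex, hence continuous. By
superadditivity of relative entropy and Cram\'er's large deviation theorem,
\[
D(Q_n\|P_X)\leq-\tfrac1n\log P(S_1^n>na)\longrightarrow\Lambda^*(a).
\]
The mean of $Q_n$ is at least $a$, so
$D(Q_n\|\pi)\leq D(Q_n\|P_X)-ta+\Lambda(t)\leq o(1)$. Thus $Q_n\to\pi$ in total
variation, and $\pi$ satisfies the bound \eqref{tilt}.

For large $a$ this bound excludes $\pi=P_X$, so $t>0$. The mean of $\pi$ is the
left derivative of $\Lambda$ at $t$, which is at most $a$ by maximality. On the
other hand $E_{n,a}[\xi_1;B_n]=E_{n,a}[\bar\xi_n;B_n]\geq0$, and by \eqref{UI}
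this inequality passes to the limit. So $\pi$ has mean $a$, that is, $\pi=\Pi^a$.

\medskip
\textbf{Step 2:} Since $t(a)<t(a+1)$, the point $t(a)$ is interior to the domain
of $\Lambda$. Hence $(\Lambda^*)'(a)=t(a)$ and $t'(a)=\sigma^{-2}(a)$. By
\eqref{tilt}, $\sigma\leq K'c$ for some constant $K'$. For every $u>0$,
\[
t(a)c(a)\geq c(a)\int_{a-uc(a)}^a\frac{dx}{\sigma^2(x)}\geq\frac{u}{K'^2}+o(1),
\]
so $t(a)c(a)\to\infty$.

The left inequality in \eqref{convex} is Chernoff's bound. For the right one put
$b:=a+2K'c(a)$ and $b':=a+4K'c(a)$. By Chebyshev's inequality,
$\Pi^b(a,b']\geq1/2$ for large $a$. Therefore
\[
P(X>a)\geq\tfrac12e^{\Lambda(t(b))-t(b)b'}\geq\tfrac12e^{-\Lambda^*(b')}
\geq e^{-\Lambda^*(b'+c(a))},
\]
where the last step uses $t(a)c(a)\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Clearly (C) implies (B). Assume (A) or (B). In case (B), let $\delta_m$ be the
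supremum over $a\geq A_m$ of the bounded Lipschitz distance between the law of
$\xi_1$ under $P_{m,a}$ and the law of $Y$. Then $\delta_m\to0$. In both cases
\eqref{crit} holds for some $m$ and some multiple of $c$. So Theorems
\ref{thm:loc} and \ref{thm:tail} and the bounds \eqref{UI} apply, with another
value of $\kappa$.

We use two classical facts about independent variables $\zeta_i$ \cite{KLR}; in
both, constants count as normal. By the Darmois--Skitovich theorem, if two linear
forms in the $\zeta_i$ with nonzero coefficients are independent, then each
$\zeta_i$ is normal. By Cram\'er's decomposition theorem, if one such form is
normal, then each $\zeta_i$ is normal.

\medskip
\textbf{Step 1:} We identify $Y$ and the limit of the tilted laws. Let
$\zeta_1^a,\zeta_2^a,\dots$ be independent, with $a+c(a)\zeta_i^a$ of law
$\Pi^a$. They are centered and, by \eqref{tilt}, have uniformly exponential
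tails. Let $\mathcal E$ be an independent standard exponential variable, and put
\[
U:=\bar\zeta_m^a-\frac{\mathcal E}{m\,t(a)c(a)} .
\]
The joint law of $(a+c(a)\zeta_i^a)_{i\leq m}$ and $a+c(a)U$ is proportional to
\[
e^{mt(a)b}\,\mathbf 1_{\{\bar x_m>b\}}\,P_X^{\otimes m}(dx)\,db .
\]
So, given $U=u$, the vector $(a+c(a)\zeta_i^a)_{i\leq m}$ has law
$P_{m,a+uc(a)}$. Moreover $U$ is tight, and $U-\bar\zeta_m^a\to0$ because
$t(a)c(a)\to\infty$. Let $(\zeta_i)$ be an i.i.d.\ subsequential limit of
$(\zeta_i^a)$ as $a\to\infty$. All moments converge along the subsequence.

In case (A), since $c$ is self-neglecting, $\zeta_1-\bar\zeta_m$ has the law of
$Y$ and is independent of $\bar\zeta_m$. By the Darmois--Skitovich theorem,
$\zeta_1$ is $N(0,s^2)$ and $Y$ is $N(0,s^2(1-1/m))$. So $s$ is positive and does
not depend on the subsequence.

In case (B), the law of $\zeta_1-\bar\zeta_m$ is within $\delta_m$ of that of
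$Y$, for every $m$. Letting $m\to\infty$ shows that $\zeta_1$ has the law of $Y$.
Put $s^2:=\operatorname{Var}Y>0$.

In both cases $\sigma(a)\sim s\,c(a)$. Integrating $t'=\sigma^{-2}$ gives,
locally uniformly in $u$,
\begin{equation}\label{tdiff}
c(a)\left(t(a+uc(a))-t(a)\right)\to u/s^2 .
\end{equation}
As a function of $u$, the left side is the inverse of the derivative of
$z\mapsto\log E\exp(z\zeta_1^a)$. Hence $\log E\exp(z\zeta_1^a)\to s^2z^2/2$. So
$\zeta_1^a\Rightarrow N(0,s^2)$, and in case (B) this is the law of $Y$.

The statement on the tail follows. Indeed
\[
P(X>a)\geq\Pi^a(a,a+c(a)]\;e^{-\Lambda^*(a)-t(a)c(a)},
\]
and the first factor is bounded below. By \eqref{tdiff}, for every $u>0$,
$\Lambda^*(a)\geq uc(a)\,t(a-uc(a))\sim u\,c(a)t(a)$. So
$t(a)c(a)=o(\Lambda^*(a))$, and $-\log P(X>a)\sim\Lambda^*(a)$.

\medskip
\textbf{Step 2:} We prove the convergence of $(\xi_1,\dots,\xi_k)$. Let
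$a=a_n\to\infty$ and work under $P_{n,a}$. By \eqref{exp}, $\xi_1$ and
$\Sigma:=\xi_1+\dots+\xi_n$ are tight. Now let $(\zeta_i)_{i\geq1}$ denote a
subsequential limit in law of $(\xi_i)$. It is an infinite exchangeable sequence.
Exchangeability gives
\[
E_{n,a}\left[(\bar\xi_k-\bar\xi_n)^2;B_n\right]
=\frac12\Big(\frac1k-\frac1n\Big)E_{n,a}\left[(\xi_1-\xi_2)^2;B_n\right].
\]
Since $\bar\xi_n\to0$, it follows from \eqref{UI} that
\begin{equation}\label{lln}
E\bar\zeta_k^{\,2}=O(1/k).
\end{equation}
By \eqref{level}, given $(X_i)_{i>m}$, the first $m$ summands have law
$P_{m,a+u_mc(a)}$, where $u_m:=\bar\xi_m-\Sigma/m$ is tight.

Consider case (B). Let $f$ have bounded Lipschitz norm at most $1$, and let $g$ be
continuous on $\mathbb R^k$ with $|g|\leq1$. As $c$ is self-neglecting,
\[
\limsup_n\left|E_{n,a}\Big[\big(f(\xi_1-u_m)-Ef(Y)\big)\,
g(\xi_{m+1},\dots,\xi_{m+k})\Big]\right|\leq\delta_m .
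\]
By \eqref{lln} and the tightness of $\Sigma$, replacing $\xi_1-u_m$ by $\xi_1$
causes an error whose upper limit in $n$ tends to $0$ as $m\to\infty$. After this
replacement the expectation does not depend on $m$. Hence $\zeta_1$ has the law
of $Y$ and is independent of $(\zeta_2,\dots,\zeta_{k+1})$. So the $\zeta_i$ are
i.i.d.\ $N(0,s^2)$.

Consider case (A). We first check that the overshoot of a block is negligible.
For $\epsilon>0$ let $p:=\limsup_{b\to\infty}P_{m,b}(\bar X_m>b+\epsilon c(b))$.
Passing to the limit in
\[
P_{m,b}\geq P_{m,b}\left(\bar X_m>b+\epsilon c(b)\right)P_{m,b+\epsilon c(b)}
\]
shows that the law of $Y$ dominates $p$ times the law of $Y+\epsilon$. As $Y$ is
normal, $p=0$. Hence $\bar\xi_m-u_m\to0$ in probability.

It follows that $\zeta_1-\bar\zeta_m$ has the law of $Y$ and is independent of
$(\zeta_i)_{i>m}$. By de Finetti's theorem, the $\zeta_i$ are i.i.d.\ given a
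random law $\rho$, which is a function of $(\zeta_i)_{i>m}$. Given $\rho$, the
variable $\zeta_1-\bar\zeta_m$ is therefore $N(0,s^2(1-1/m))$. By Cram\'er's
decomposition theorem, $\rho$ is almost surely normal with variance $s^2$. Its
mean is $\lim_k\bar\zeta_k$, which is $0$ by \eqref{lln}. Again the $\zeta_i$ are
i.i.d.\ $N(0,s^2)$.

\medskip
\textbf{Step 3:} We prove the convergence of the path. By \cite[Theorem
24.2]{Bi}, the partial sum process of exchangeable variables
$y_{n1},\dots,y_{nn}$ converges to a standard Brownian bridge if, in probability,
\[
\sum_iy_{ni}\to0,\qquad\max_i|y_{ni}|\to0,\qquad\sum_iy_{ni}^2\to1 .
\]
Take $y_{ni}:=\xi_i/(s\sqrt n)$. The first two conditions follow from
\eqref{exp}. By Step 2 with $k=2$, for each $R$ the average
$n^{-1}\sum_i\min(\xi_i^2,R)$ converges in $L^2$ to $E\min(s^2G_1^2,R)$. By
\eqref{UI}, the expected truncation error on $B_n$ tends to $0$ as $R\to\infty$,
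uniformly in $n$. This gives the third condition. \qed

\subsection{Proof of Theorem \ref{thm:hier}}\label{sec:hier}

The inclusions $\G_n\subset\G_\infty\subset\mathcal N$ are contained in Theorem
\ref{thm:main}.

\medskip
\textbf{Step 1:} We prove that $\G_m\subset\G_{m+1}$, with the same width. Let
$P_X\in\G_m$ and let $\eta>0$ be arbitrary. The construction leading to
\eqref{H}, applied to a multiple of $c$, gives a $\frac1{12}$-Lipschitz function
$w=O(c)$ which satisfies \eqref{H} for this $\eta$.

Work under $P_{m+1,a}$ with $a>0$. With probability at least $1-2m\eta$, each of
the blocks $\{1,\dots,m\}$ and $\{2,\dots,m+1\}$ lies within $w(\ell)$ of the
positive part $\ell$ of its own level. Both blocks contain $X_2$. On this event,
therefore, $w(\ell)\leq2w(X_2)$, and all the summands are within $4w(X_2)$ of
$X_2$. If $b_m\geq0$, then $0<\bar X_{m+1}-a\leq2w(X_2)$ by \eqref{level}. If
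$b_m<0$, then $X_2\leq2w(X_2)$ and $a\leq6w(X_2)$. In both cases
$|X_2-a|\leq6w(X_2)\leq12w(a)$. So the $\xi_i$ are tight.

Let $\zeta=(\zeta_1,\dots,\zeta_{m+1})$ be a subsequential limit. By resampling,
its coordinates sum to $0$, and $(\zeta_i-\bar\zeta_m)_{i\leq m}$ has the law of
$(G_i-\bar G_m)_{i\leq m}$ and is independent of $\zeta_{m+1}$. Hence
$\zeta_1-\zeta_2$ is $N(0,2)$ and independent of
$(\zeta_1+\zeta_2,\zeta_3,\dots,\zeta_{m+1})$. This means that
\[
\psi(z):=e^{|z|^2/2}Ee^{i\langle z,\zeta\rangle}
\]
is invariant under translations along $e_1-e_2$. By exchangeability it is
invariant along every $e_j-e_k$. So $\psi=1$ on the hyperplane $\sum_jz_j=0$,
which identifies $\zeta$ in law with $(G_i-\bar G_{m+1})_{i\leq m+1}$.

\medskip
\textbf{Step 2:} We show that $\G_m\neq\G_{m+1}$ and $\G_\infty\neq\mathcal N$.
For positive $\omega_k\to0$, let $P_X$ be proportional to
\[
e^{-x^2/2}\Big(\mathbf 1_{\{x>0\}}\,dx+\sum_{k\geq1}\omega_k\,\delta_{2^k}(dx)\Big).
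\]
Put $y_i:=x_i-a$ and $\Omega(a):=\sum_k\omega_ke^{-(2^k-a)^2/2}$, so that
$\Omega(a)\to0$. Up to a factor depending only on $a$ and $n$, a configuration
has weight $\exp(-a\sum_iy_i-|y|^2/2)$. For fixed $n\geq2$, split the set
$\sum_iy_i>0$ into three parts.
\begin{itemize}
\item Configurations with no atom have total weight equivalent to a positive
multiple of $1/a$. On this part, the normalized law of $y$ converges to that of
$(G_i-\bar G_n)_{i\leq n}$.
\item Configurations with both kinds of coordinates have weight $O(\Omega(a)/a)$,
as one sees by integrating a continuous coordinate first.
\item Configurations made only of atoms have weight at most $\Omega(a)^n$.
\end{itemize}
Thus $P_X\in\G_n$, with $c=1$, as soon as $a\,\Omega(a)^n\to0$.

At the level $a=2^k-2^{-k}$, the configuration $(2^k,\dots,2^k)$ has weight of
order $\omega_k^n$. The other purely atomic configurations have total weight
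$O(e^{-a^2/32})$. So if $2^k\omega_k^n\to\infty$, then along these levels all the
summands equal $2^k$ with probability tending to $1$.

Take $\omega_k=2^{-k\tau}$ with $\tau=1/(m+\frac12)$. Then
$\Omega(a)=O(a^{-\tau})$, and $P_X\in\G_{m+1}\setminus\G_m$.

Take instead $\omega_k=1/k$. The degeneracy now occurs at every length, so (C)
fails for every width along a suitable sequence of these levels. But the law
tilted by $t$ and shifted by $-t$ converges to $N(0,1)$ together with its
moments. So $P_X\in\mathcal N\setminus\G_\infty$.

The first of these two laws also shows that Theorem \ref{thm:loc} needs a
condition on $c$. Set $c(a)=2^{-k}$ at the levels $2^k-2^{-k}$ and $c(a)=5$
elsewhere. Purely atomic configurations with $|y_1|>5$ have weight $o(1/a)$, so
\eqref{crit} holds at length $m$. Yet \eqref{exp} fails, because (C) holds with
the width $1$.

\medskip
\textbf{Step 3:} We exhibit a law in $\G_\infty$ which belongs to no $\G_n$. Let
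$X$ have density proportional to $e^{-x^2/2}(1+\frac12\cos x^2)$ on $(0,\infty)$.
Fix $n\geq2$ and write $x_j=a+z_j+r/(na)$, with $\sum_jz_j=0$ and $r>0$. As
$a\to\infty$, the Gaussian weight tends to $e^{-r-|z|^2/2}$ and is dominated by
it, and
\[
x_j^2=a^2+2az_j+2r/n+z_j^2+o(1).
\]
Expand $\prod_j(1+\frac12\cos x_j^2)$ into multiples of
$\exp(i\sum_j\varepsilon_jx_j^2)$, with $\varepsilon_j\in\{-1,0,1\}$, and
integrate against a bounded continuous test function. By the Riemann--Lebesgue
lemma, only the three terms with all $\varepsilon_j$ equal survive. So along
levels with $na^2\to\phi$ modulo $2\pi$, the vector $(X_j-a)_{j\leq n}$ converges
in law. The limit has a density on the hyperplane proportional to
\[
e^{-|z|^2/2}\left(1+2\cdot4^{-n}\operatorname{Re}
\frac{e^{i(\phi+|z|^2)}}{1-2i}\right).
\]
This law is not Gaussian, so $P_X\notin\G_n$. It is, however, within $O(4^{-n})$
of the law of $(G_j-\bar G_n)_{j\leq n}$ in total variation, uniformly in $\phi$.
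Hence (B) holds with $c=1$ when $A_n$ grows fast enough, and
$P_X\in\G_\infty$ by Theorem \ref{thm:main}. \qed

\begin{thebibliography}{99}

\bibitem{BKR93} A. A. Balkema, C. Kl\"uppelberg and S. I. Resnick. Densities with
Gaussian tails. \emph{Proc. London Math. Soc.} 66 (1993), 568--588.

\bibitem{BKR99} A. A. Balkema, C. Kl\"uppelberg and S. I. Resnick. Limit laws for
exponential families. \emph{Bernoulli} 5 (1999), 951--968.

\bibitem{Bi} P. Billingsley. \emph{Convergence of Probability Measures}, first
edition. Wiley, 1968.

\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels. \emph{Regular
Variation}. Cambridge University Press, 1987.

\bibitem{BBC} M. Biret, M. Broniatowski and Z. Cao. A Gibbs conditional theorem
under extreme deviation. arXiv:1610.04052.

\bibitem{BC12} M. Broniatowski and Z. Cao. Stretched random walks and the
behaviour of their summands. arXiv:1205.5936.

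\bibitem{BC13} M. Broniatowski and Z. Cao. Light tails: Gibbs conditional
principle under extreme deviation. arXiv:1305.3482.

\bibitem{BF} M. Broniatowski and A. Fuchs. Tauberian theorems, Chernoff
inequality, and the tail behavior of finite convolutions of distribution
functions. \emph{Adv. Math.} 116 (1995), 12--33.

\bibitem{BM} M. Broniatowski and D. M. Mason. Extended large deviations.
\emph{J. Theoret. Probab.} 7 (1994), 647--666.

\bibitem{CF} E. Cator and P. A. Ferrari. Gibbs conditioning principle for
log-concave independent random variables. \emph{Markov Process. Related Fields}
32 (2026), 63--77.

\bibitem{Ch} V. P. Chistyakov. A theorem on sums of independent positive random
variables and its applications to branching random processes. \emph{Theory
Probab. Appl.} 9 (1964), 640--648.

\bibitem{Cs} I. Csisz\'ar. Sanov property, generalized $I$-projection and a
conditional limit theorem. \emph{Ann. Probab.} 12 (1984), 768--793.

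\bibitem{DF} P. Diaconis and D. A. Freedman. Conditional limit theorems for
exponential families and finite versions of de Finetti's theorem. \emph{J.
Theoret. Probab.} 1 (1988), 381--410.

\bibitem{DS} R. L. Dobrushin and S. B. Shlosman. Constructive criterion for the
uniqueness of Gibbs field. In \emph{Statistical Physics and Dynamical Systems},
Birkh\"auser, 1985, 347--370.

\bibitem{EKM} P. Embrechts, C. Kl\"uppelberg and T. Mikosch. \emph{Modelling
Extremal Events for Insurance and Finance}. Springer, 1997.

\bibitem{FS} U. Frisch and D. Sornette. Extreme deviations and applications.
\emph{J. Phys. I France} 7 (1997), 1155--1171.

\bibitem{Je} J. L. Jensen. \emph{Saddlepoint Approximations}. Oxford University
Press, 1995.

\bibitem{Ka} M. Kac. Foundations of kinetic theory. \emph{Proc. Third Berkeley
Symp. Math. Statist. Probab.}, vol.~3 (1956), 171--197.

\bibitem{KLR} A. M. Kagan, Yu. V. Linnik and C. R. Rao. \emph{Characterization
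Problems in Mathematical Statistics}. Wiley, 1973.

\bibitem{Le} J. Lehtomaa. A note on limiting behaviour of constrained sums of two
variables. arXiv:1504.08118.

\bibitem{Li} T. M. Liggett. An invariance principle for conditioned sums of
independent random variables. \emph{J. Math. Mech.} 18 (1968), 559--570.

\bibitem{Ro} H. Rootz\'en. A ratio limit theorem for the tails of weighted sums.
\emph{Ann. Probab.} 15 (1987), 728--747.

\end{thebibliography}

\end{document}
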